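\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\rts}{\mathcal{R}}
\newcommand{\trans}{\hookrightarrow}
\newcommand{\EA}{\mathsf{EA}}
\newcommand{\PRA}{\mathsf{PRA}}
\newcommand{\ID}{\mathrm{I}\Delta_0}
\newcommand{\Cert}{\mathsf{C}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\cin}{\mathrm{in}}
\newcommand{\cout}{\mathrm{out}}
\newcommand{\halt}{\mathit{halt}}
\newcommand{\step}{\mathit{step}}
\newcommand{\res}{\mathit{res}}
\newcommand{\init}{\mathit{init}}
\newcommand{\red}{\rightsquigarrow}
\newcommand{\ent}{\sqsubseteq}
\newcommand{\lex}{<_{\mathrm{lex}}}

\begin{document}
\title{Proving Safety with Regular Sets of Inductive Pairs:
From Regular Invariants to Primitive Recursive Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Proving Safety with Regular Sets of Inductive Pairs}
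\institute{}
\maketitle

\begin{abstract}
Learning-based \emph{regular model checking} proves a parameterized system safe
by finding a regular inductive invariant. Some very simple safe systems have
none. We ask how much can be proved when the automaton describes
\emph{inductive pairs}, that is, implications between membership facts, and
leaves the invariant implicit. A \emph{descent certificate} is a regular set of
such pairs, over configurations and auxiliary words, with a regular well-founded
ranking under which every local maximum of a path has a short detour through
lower words. Certificates are checked by automata operations. We determine their
exact power for the safety of length-preserving systems:
\begin{enumerate*}
\item rankings of finite height prove what regular invariants prove;
\item rankings of height below $\omega^2$ prove what \emph{elementary
arithmetic} proves, and each further power of $\omega$ adds one level of the
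Grzegorczyk hierarchy;
\item arbitrary regular rankings prove what \emph{primitive recursive
arithmetic} proves.
\end{enumerate*}
Hence there is an automata learning procedure that succeeds on precisely the
systems whose safety is provable in primitive recursive arithmetic. These
results concern the existence of certificates, not their size or the time
needed to find them.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A parameterized system must be correct for every number of processes.
\emph{Regular model checking} (RMC)~\cite{Abdulla12} represents its
configurations by words and its steps by a transducer. The system is \emph{safe}
if no run leads from a regular set $S_0$ of initial configurations to a regular
set $S_b$ of bad ones. The usual proof of safety is a \emph{regular inductive
invariant}: a regular language that contains $S_0$, avoids $S_b$ and is closed
under steps. Such a proof is a single automaton, which a teacher can check and a
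learner can infer~\cite{ChenHLR17,NeiderJ13,SPJ26}. However, it may not exist.

\begin{example}
\label{ex:bounce}
Two tokens start at the ends of a track, approach each other at equal speed,
bounce, and move apart. We want them to be back at the ends at the same time.
Write $\cin(i,j,k)={\circ}^i{\rhd}{\circ}^j{\lhd}{\circ}^k$ and
$\cout(i,j,k)={\circ}^i{\lhd}{\circ}^j{\rhd}{\circ}^k$. The steps are
\begin{gather*}
\cin(i,j+2,k)\trans\cin(i+1,j,k+1),\qquad
\cin(i,j,k)\trans\cout(i,j,k)\ \text{ if } j\le1,\\
\cout(i+1,j,k+1)\trans\cout(i,j+2,k).
\end{gather*}
The words $\cin(0,j,0)$ are initial, and $\cout(i,j,k)$ is bad if exactly one of
$i,k$ is zero. The system is safe, as $i=k$ always holds. It has no regular
invariant. Indeed, an invariant contains every $\cin(i,0,i)$. If it is regular,
it also contains some $\cin(i+p,0,i)$ with $p>0$, and this word reaches the bad
word $\cout(p,2i,0)$.
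\end{example}

Stan, Pommellet and Jacquot~\cite{SPJ26} give a learner that finds a regular
invariant whenever there is one, and they point out this remaining
incompleteness. Their teacher often cannot say whether a word belongs to the
invariant, but it can still return an \emph{inductive pair} $(w_1,w_2)$, meaning
that $w_2$ belongs to it if $w_1$ does. A finite automaton is in the same
position. In Example~\ref{ex:bounce} it cannot test $i=k$, but it can see that
two words agree on this test.

This suggests making the pairs themselves the proof. We add a regular set of
pairs to the steps of the system, and we rank the words so that the highest word
on a path can always be avoided. A path from an initial to a bad configuration
could then be lowered forever, which is impossible.

\begin{example}
\label{ex:pairs}
In Example~\ref{ex:bounce}, rank words by the position of the left token. Add
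pairs from $\cin(i,j,k)$ to $\cout(i,j,k)$, and from $\cin(i,j+2,k)$ to
$\cout(i+1,j,k+1)$. They let any run turn back one step earlier, so a lowest
counterexample never leaves the ends of the track. Example~\ref{ex:cert} gives
the details.
\end{example}

This rule has no assertion language, and all its side conditions are decided by
finite automata. We show that it nevertheless captures a large and well-known
part of mathematical reasoning.

\paragraph{Our contributions.}
We define \emph{descent certificates}, which may use auxiliary words besides
configurations. We show that they can be checked and learnt, and that regular
invariants are the case of finitely many ranks (Sec.~\ref{sec:framework}). Our
main result is Theorem~\ref{th:main}. For $d\ge1$, a length-preserving system has
a certificate of height below $\omega^{d+1}$ if and only if its safety is
provable in elementary arithmetic plus the totality of the fast-growing function
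$F_{d+1}$. We turn proofs into certificates in Sec.~\ref{sec:complete}, and
certificates into proofs in Sec.~\ref{sec:sound}. The case $d=1$ is elementary
arithmetic itself, which suffices for much of finite combinatorics and number
theory~\cite{Avigad03}. Finally, we deduce that the levels form a strict
hierarchy whose union is primitive recursive arithmetic ($\PRA$). Certificates
therefore subsume every verification method whose soundness $\PRA$ proves
(Sec.~\ref{sec:conseq}). Proofs omitted from the text are given in full in the
appendices.

\subsection{Related Work}

Neider and Jansen~\cite{NeiderJ13}, Chen et al.~\cite{ChenHLR17} and Stan et
al.~\cite{SPJ26} learn regular invariants. Esparza et al.~\cite{EsparzaRW25} and
Czerner et al.~\cite{Czerner24} compute the strongest invariant of a given
shape, which is again regular. None of these methods can prove
Example~\ref{ex:bounce} as encoded here. Lin and R\"ummer~\cite{LinR21} present
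RMC as the search for regular relations that satisfy first-order conditions. Our
certificates follow this pattern.

Fisman and Pnueli~\cite{FismanP01} go beyond regular invariants with
context-free ones. Leroux~\cite{Leroux10} shows that Presburger invariants are
complete for vector addition systems. Network invariants~\cite{Grinchtein06} and
squeezers~\cite{IshShalom20} argue by induction on the size of an instance. The
latter are close in spirit to our rule, since they shrink a counterexample
without describing the reachable states. Cook's relative completeness
theorem~\cite{Cook78} covers all correct programs, but it assumes an oracle for
an assertion language that is in general undecidable.

The elimination of local maxima is an old idea from rewriting. It underlies
Newman's lemma, its generalization by Winkler and Buchberger~\cite{WinklerB83},
and the proof orderings of Bachmair et al.~\cite{BachmairDH86}. Our condition is
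essentially Bachmair and Ganzinger's saturation up to
redundancy~\cite{BachmairG94}, restricted to implications between two atoms.
Epstein and Sanders~\cite{EpsteinS00} run completion on regular sets of rules
for groups. Our contribution is to determine the strength of this principle when
all its data are regular.

Descent along ordinals is a classical way of measuring arithmetical
theories~\cite{FriedmanS95}, and our use of free-variable reasoning goes back to
Goodstein~\cite{Goodstein57}. The closest results that we know are two
characterizations of proof rules. Das~\cite{Das20} shows that cyclic proofs over
bounded arithmetical formulas have the same $\Pi_1$ theorems as
$\mathrm{I}\Sigma_1$. Ko{\l}odziejczyk and Thapen~\cite{KolodziejczykT24}
determine the strength of a minimal-counterexample rule in propositional proof
complexity. A descent certificate, in contrast with such proofs, consists of one
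application of one rule to finite automata.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Regular relations}

A relation on words is \emph{regular} if a finite automaton accepts it when the
components are padded on the right and read in parallel. A function is regular
if its graph is. We use the following facts freely.

\begin{theorem}[see~\cite{BlumensathG04}]
\label{th:auto}
A relation defined from regular relations in first-order logic, possibly with
the quantifier ``there are infinitely many'', is effectively regular. If a
regular relation relates each tuple $\bar u$ to finitely many words $v$, then
these satisfy $|v|\le\max_i|u_i|+c$ for a constant $c$.
\end{theorem}

The length-lexicographic order is regular, so least witnesses for this order are
given by regular functions.

\begin{definition}
A \emph{ranking} of a regular set $W$ is a regular total preorder $\preceq$ on
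$W$ whose strict part $\prec$ is well-founded. Its \emph{height} is the order
type of its classes, and the \emph{rank} of a word is the position of its class.
It has \emph{dimension} $d$ if its height is less than $\omega^{d+1}$.
\end{definition}

Thus dimension $0$ means finitely many ranks. In dimension $d$, a rank consists
of one bounded and $d$ unbounded natural numbers, compared lexicographically.
Choosing the least word of each class gives a regular well-order, so the
following results apply.

\begin{theorem}[Delhomm\'e~\cite{Delhomme04}; Khoussainov et al.~\cite{KRS05}]
\label{th:ord}
Every ranking has height less than $\omega^\omega$. One can decide whether a
regular relation is a ranking, and compute its height if it is.
\end{theorem}

A \emph{regular transition system} (RTS) is a tuple
$\rts=(\Sigma,\trans,S_0,S_b)$, where $S_0,S_b\subseteq\Sigma^*$ are regular and
$\trans$ is a regular relation between words \emph{of equal length}. We assume
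$|\Sigma|\ge2$, adding an unused letter if needed.

\subsection{Fragments of arithmetic}
\label{sec:arith}

We take $\Sigma=\{1,\dots,b\}$ and identify the word $a_0\cdots a_{n-1}$ with
the number $\sum_i a_ib^i$. This is a bijection between $\Sigma^*$ and $\N$, so
we may speak of regular relations on numbers. Order and addition are regular,
but multiplication is not.

We refer to~\cite{HajekP93} for background. The theory $\ID$ consists of the
axioms $\mathsf{PA}^-$ for the non-negative part of a discretely ordered ring,
and of induction for \emph{bounded} formulas in $0,1,+,\cdot,\le$. There is a
bounded formula $\mathrm{Exp}(i,y)$ for $2^i=y$ such that $\ID$ proves
$\mathrm{Exp}(0,1)$ and $\mathrm{Exp}(i,y)\to\mathrm{Exp}(i+1,2y)$.
\emph{Elementary arithmetic} $\EA$ is
$\ID+\forall i\,\exists y\,\mathrm{Exp}(i,y)$. A formula is \emph{elementary} if
it is bounded in the language extended with exponentiation.

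Let $F_1(x)=2x+1$ and $F_{j+1}(x)=F_j^{(x+1)}(x)$, where the superscript denotes
iteration. The relation $F_j^{(i)}(x)=y$ is expressed by an elementary formula
$\Gamma_j(i,x,y)$ whose recursion clauses are provable in
$\EA$~\cite{Sommer95}. For $d\ge1$, let
\[
\EA_d\;=\;\EA+\forall x\,\exists y\,\Gamma_d(x+1,x,y),
\]
which says that $F_{d+1}$ is total. Then $\EA_1=\EA$, and $\EA_d$ is the
arithmetic of the Grzegorczyk class $\mathcal E^{d+2}$. We rely on four standard
facts.
\begin{description}
\item[(A1)] In $\EA$, an elementary formula is equivalent to a bounded formula
with one more argument, which is a fixed tower of exponentials of the sum of the
others~\cite{GaifmanD82}.
\item[(A2)] $\EA_d$ proves the totality and the recursion equations of the
functions built from elementary functions by composition and at most $d-1$
nested iterations. It proves induction for bounded formulas that contain
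them~\cite{Beklemishev97,Rose84}.
\item[(A3)] $\bigcup_d\EA_d$, $\PRA$, $\mathrm{I}\Sigma_1$ and $\mathsf{WKL}_0$
prove the same $\Pi_1$ sentences~\cite{Beklemishev97,Simpson09}.
\item[(A4)] $\EA_{d+1}$ proves the consistency of
$\EA_d$~\cite{Beklemishev97,WilkieP87}.
\end{description}

Inside arithmetic, membership in a regular relation is expressed through the run
of a fixed deterministic automaton (DFA). We write $\Safe(\rts)$ for the $\Pi_1$
sentence stating that no finite $\trans$-sequence leads from $S_0$ to $S_b$. The
choice of automata does not matter, because of the following folklore fact.

\begin{lemma}[Appendix~\ref{prf:buchi}]
\label{lem:buchi}
$\EA$ proves every true first-order sentence about fixed regular relations.
\end{lemma}

\section{The Descent Framework}
\label{sec:framework}

\subsection{Descent certificates}

Given a relation $\Pi$, a \emph{path} from $x$ to $z$ is a sequence
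$x=w_0,\dots,w_n=z$, with $n\ge0$, whose consecutive pairs are in $\Pi$. Its
\emph{inner} words are $w_1,\dots,w_{n-1}$.

\begin{definition}
\label{def:cert}
A \emph{descent certificate} of dimension $d$ for $\rts$ consists of a regular
set $W\supseteq\Sigma^*$ over a possibly larger alphabet, a ranking $\preceq$ of
$W$ of dimension $d$, two distinct words $\top,\bot\in W\setminus\Sigma^*$ of
rank $0$, and a regular set of pairs $\Pi\subseteq W\times W$ such that:
\begin{description}
\item[(cover)] $\Pi$ contains $\trans$, $\{\top\}\times S_0$ and
$S_b\times\{\bot\}$, and it does not contain $(\top,\bot)$.
\item[(peak)] If $(x,y),(y,z)\in\Pi$ and $x,z\preceq y$, then there is a path
from $x$ to $z$ with at most three inner words, all of them $\prec y$.
\end{description}
We call such a triple $(x,y,z)$ a \emph{peak}, and such a path a \emph{bypass}.
\end{definition}

\begin{property}
\label{prop:sound}
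In a descent certificate there is no path from $\top$ to $\bot$. In particular,
$\rts$ is safe.
\end{property}

\begin{proof}
Such a path has an inner word, by (cover). Choose one that minimizes first the
greatest rank of an inner word, then the number of inner words of that rank. An
inner word of greatest rank is the middle of a peak. Bypassing it contradicts
minimality.\qed
\end{proof}

The configurations reachable from $\top$ thus form an inductive invariant. It
need not be regular, although $\Pi$ is.

\begin{example}
\label{ex:cert}
Let $\Pi$ consist of the pairs required by (cover) for Example~\ref{ex:bounce},
those of Example~\ref{ex:pairs}, and the pairs $(\top,\cout(0,j,0))$. Give
$\cout(i,j,k)$ rank $2i+1$, $\cin(i,j,k)$ rank $2i+2$, and all other words
rank $0$. The only peaks are
\begin{gather*}
\bigl(\top,\ \cin(0,j,0),\ \cout(0,j,0)\bigr),\\
\bigl(\cin(i,j+2,k),\ \cin(i+1,j,k+1),\ \cout(i+1,j,k+1)\bigr),\\
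\bigl(\cin(i,j+2,k),\ \cout(i+1,j,k+1),\ \cout(i,j+2,k)\bigr).
\end{gather*}
Each is bypassed by a single pair. This is a certificate of dimension $1$.
\end{example}

We can now state the main result.

\begin{theorem}
\label{th:main}
Let $\rts$ be a length-preserving regular transition system.
\begin{enumerate}
\item $\rts$ has a descent certificate of dimension $0$ if and only if it has a
regular inductive invariant.
\item For $d\ge1$, $\rts$ has a descent certificate of dimension $d$ if and only
if $\EA_d$ proves $\Safe(\rts)$.
\item $\rts$ has a descent certificate if and only if $\PRA$ proves
$\Safe(\rts)$.
\end{enumerate}
\end{theorem}

Item 1 holds because, with finitely many ranks, a path from $\top$ without peaks
has bounded length (Appendix~\ref{prf:zero}). Item 2 combines
Theorems~\ref{th:complete} and~\ref{th:sound} below. Item 3 follows from item 2,
Theorem~\ref{th:ord} and (A3). The proofs also show that nothing changes if
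``three'' in Definition~\ref{def:cert} is replaced by a larger constant.

\subsection{Learning certificates}

By Theorems~\ref{th:auto} and~\ref{th:ord}, one can decide whether given
automata form a certificate. To learn one, fix $W$, $\preceq$, $\top$, $\bot$
and $c\in\N$. Consider the \emph{target class} of all $\Pi\subseteq W\times W$
that satisfy (cover) and (peak), with bypasses whose words are at most $c$
letters longer than the longest word of the peak.

Given a regular hypothesis outside this class, a teacher can compute a
constraint that the hypothesis violates and that every target satisfies. It is
either a word that must be accepted or rejected, or a formula
\[
(x,y)\in\Pi\ \land\ (y,z)\in\Pi\ \to\
\bigvee_{p}\ \bigwedge_{(u,v)\text{ a step of }p}(u,v)\in\Pi ,
\]
where $p$ ranges over the finitely many candidate bypasses. These propositional
constraints generalize the inductive counterexamples of~\cite{SPJ26}.

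\begin{property}
\label{prop:learn}
There is a learning procedure that returns a descent certificate for $\rts$
whenever one exists.
\end{property}

\begin{proof}
Let the learner always propose a smallest DFA that satisfies the constraints
received so far. No DFA is proposed twice. If some target has an $n$-state DFA,
then no proposal has more than $n$ states, so the learner stops. Now interleave
these learners over all choices of $(W,\preceq,\top,\bot,c)$. Every certificate
lies in one of the target classes, by Theorem~\ref{th:auto} applied to least
bypasses.\qed
\end{proof}

\section{From Proofs to Certificates}
\label{sec:complete}

Fix $d\ge1$. The auxiliary words of our certificate will be unfinished
computations and claims that compare their results. An automaton cannot know
these results, but it can advance a computation by one step and split a claim
into simpler ones. We show that these two operations support logic and
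induction, and then all of $\EA_d$.

\subsection{Data structures}
\label{sec:data}

A \emph{measure} is a vector $(v_1,\dots,v_d,u_1,\dots,u_e)$ of natural numbers
with $u_i\le v_d$ for all $i$. For each $e$, the measures have order type
$\omega^d$ under the lexicographic order. They are closed under componentwise
addition, which is strictly monotone. We pad measures with zeros on the right
when their lengths differ. The components $u_i$ will let us nest bounded
searches without raising the dimension.

\begin{definition}
A \emph{loop} $L$ on $\N^k$ consists of a regular predicate $\halt$, regular
functions $\step:\N^k\to\N^k$ and $\res:\N^k\to\N$, and a regular function $\mu$
from $\N^k$ to measures, such that $\mu(\step(\bar a))\lex\mu(\bar a)$ whenever
$\halt(\bar a)$ fails.
\end{definition}

\emph{Terms} are built from variables, a \emph{numeral} for each number, a
\emph{basic symbol} for each regular function $\N^k\to\N$ with $k\ge1$, and a
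$k$-ary symbol for each loop on $\N^k$. A \emph{redex} is an occurrence of a
symbol applied to numerals. We write $s\red t$ if $t$ is obtained from the
closed term $s$ by replacing one redex as follows:
\begin{itemize}
\item a basic redex is replaced by its value;
\item $L(\bar a)$ is replaced by the numeral $\res(\bar a)$ if $\halt(\bar a)$
holds, and otherwise by $L(\bar a')$, where $\bar a'$ is the tuple of numerals
$\step(\bar a)$.
\end{itemize}

The \emph{shape} of a closed term is obtained by erasing its numerals. Given
finitely many shapes, we encode a term by a letter naming its shape, followed by
its numerals on parallel tracks. Whenever we call a set of terms, a relation on
terms or a map into terms regular, we mean that it involves finitely many shapes
and is regular under this encoding.

The \emph{weight} of a closed term is the pair formed by its number of function
symbols and the sum of $\mu(\bar a)$ over its loop redexes $L(\bar a)$. Weights
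are compared lexicographically.

\begin{property}[Appendix~\ref{prf:terms}]
\label{prop:terms}
Every finite set of shapes extends to a finite set whose terms include the
numerals and are closed under $\red$. On these terms, $\red$ is regular and
lowers the weight. Weight is a ranking of dimension $d$ whose minimal terms are
the numerals. If $s\red t$ and $s\red t'$ with $t\neq t'$, then $t\red u$ and
$t'\red u$ for some $u$.
\end{property}

\subsection{Deriving pairs}

A \emph{link} is a pair $(s,t)$ of closed terms such that $s\red t$, or
$t\red s$, or $s$ and $t$ are numerals with $s\le t$.

\begin{definition}
A \emph{derivation} is a regular set $O$ of \emph{claims}, with a ranking of
dimension $d$ and regular maps $\ell,r$ from $O$ to closed terms, in which every
claim $o$ satisfies one of the following:
\begin{itemize}
\item $o$ is \emph{immediate}: $\ell(o)=r(o)$, or $(\ell(o),r(o))$ is a link;
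\item $o$ \emph{splits}: there are $o_1,o_2\prec o$ with $\ell(o)=\ell(o_1)$,
$r(o_1)=\ell(o_2)$ and $r(o_2)=r(o)$.
\end{itemize}
A regular relation is \emph{derivable} if it is contained in
$\{(\ell(o),r(o))\mid o\in O\}$ for some derivation.
\end{definition}

The next lemma builds derivations on top of one another. Their heights are
added, never multiplied, so nested inductions do not raise the dimension.

\begin{lemma}[Appendix~\ref{prf:chain}]
\label{lem:chain}
Derivable relations are closed under finite union and composition. Moreover, let
$Q$ be derivable, and let $O$ be a regular set with a ranking of dimension $d$
and regular maps $\ell,r$ to closed terms. Assume that for each $o\in O$ there is
a chain of terms from $\ell(o)$ to $r(o)$, each step of which is a link, a pair
of $Q$, or a pair $(\ell(o'),r(o'))$ with $o'\prec o$. If these chains have
bounded length and use finitely many shapes, then
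$\{(\ell(o),r(o))\mid o\in O\}$ is derivable.
\end{lemma}

For terms $s(\bar x)$ and $t(\bar x)$, write $s\ent t$ if the set of all pairs
$(s(\bar a),t(\bar a))$, for numerals $\bar a$, is derivable. Let $\land$ be the
basic symbol for the minimum.

\begin{lemma}[Appendix~\ref{prf:ent}]
\label{lem:ent}
The relation $\ent$ is transitive, and:
\begin{enumerate}
\item if $s$ and $t$ have no loop symbol and $s\le t$ always holds, then
$s\ent t$;
\item $\ent$ is preserved by substituting terms for variables;
\item if $s\ent t$, then $k\land s\ent k\land t$ for every term $k$.
\end{enumerate}
\end{lemma}

\subsection{Recovering arithmetic}

An \emph{open formula} is a Boolean combination of equations between terms. A
regular predicate stands for the equation saying that its characteristic
function is $1$. Equality and the connectives are regular functions, so we can
also read each open formula as a term with value $0$ or $1$.

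\begin{definition}
An open formula $\varphi$ is \emph{certified} if $1\ent\varphi$. We write
$\Cert$ for the first-order theory whose axioms are the universal closures of
the certified formulas.
\end{definition}

\begin{lemma}[Appendix~\ref{prf:logic}]
\label{lem:logic}
The theory $\Cert$ has the following properties.
\begin{enumerate}
\item It proves all true open formulas without loop symbols. For each loop $L$,
it proves $\halt(\bar x)\to L(\bar x)=\res(\bar x)$ and
$\neg\halt(\bar x)\to L(\bar x)=L(\step(\bar x))$.
\item Every open formula that it proves is certified.
\item It is closed under \emph{descent} along any loop: if $\varphi$ is open and
$\Cert$ proves $\halt(\bar x)\to\varphi(\bar x)$ and
$\neg\halt(\bar x)\land\varphi(\step(\bar x))\to\varphi(\bar x)$, then $\Cert$
proves $\varphi$.
\end{enumerate}
\end{lemma}

Descent allows extra parameters, as a loop can be given registers that it
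ignores. Descent along the loop that decrements one register is the ordinary
\emph{induction rule} for open formulas.

\begin{example}
\label{ex:mult}
Let the loop $M$ send $(p,x,y)$ to $(p+x,x,y-1)$ until $y=0$, and then return
$p$. Descent proves $M(q+p,x,y)=q+M(p,x,y)$. Put $x\cdot y=M(0,x,y)$. Then
$\Cert$ proves $x\cdot0=0$ and $x\cdot(y+1)=M(x,x,y)=x+x\cdot y$. Laws of
multiplication are thus certified by automata that cannot multiply.
\end{example}

\begin{lemma}[Appendix~\ref{app:arith}]
\label{lem:arith}
With this multiplication, $\Cert$ proves the axioms of $\EA_d$. In $\Cert$,
every elementary formula is equivalent to an open formula, and the arithmetical
definitions of $S_0$, $S_b$ and $\trans$ are equivalent to the corresponding
regular predicates.
\end{lemma}

Intuitively, one loop evaluates a whole prefix of bounded quantifiers, with one
bounded component of its measure per quantifier. Another loop computes $F_{d+1}$
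with the $d$ unbounded components.

\subsection{Building the certificate}

\begin{theorem}
\label{th:complete}
Let $d\ge1$. If $\EA_d$ proves $\Safe(\rts)$, then $\rts$ has a descent
certificate of dimension $d$.
\end{theorem}

\begin{proof}
Let $\iota(x)$ say that a run without repetition leads from $S_0$ to $x$. Since
$\trans$ preserves length, such a run has at most $|\Sigma|^{|x|}$ words, so
$\iota$ is elementary. $\EA$ proves that $\iota$ holds on $S_0$. It also proves
that $\iota$ is preserved by $\trans$: extend the run, or truncate it if the new
word already occurs. By assumption, $\EA_d$ proves that $\iota$ fails on $S_b$.
By Lemmas~\ref{lem:logic} and~\ref{lem:arith}, we may take $\iota$ open, and the
formulas
\[
S_0(x)\to\iota(x),\qquad
(x\trans y)\land\iota(x)\to\iota(y),\qquad
S_b(x)\land\iota(x)\to 0=1
\]
are certified. A certified implication $\varphi\to\psi$ yields
$\varphi\ent\varphi\land1\ent\varphi\land(\varphi\to\psi)\ent\psi$, by
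Lemma~\ref{lem:ent}. Also $\iota\ent1\land\iota$, and a regular predicate
applied to numerals reduces to its truth value in boundedly many steps. By
Lemma~\ref{lem:chain}, the following relation is therefore derivable:
\begin{align*}
Q={}&\{(1,\iota(a))\mid a\in S_0\}\cup\{(\iota(a),\iota(a'))\mid a\trans a'
\text{ or }a=a'\}\\
&\cup\{(\iota(a),0)\mid a\in S_b\}.
\end{align*}
Let $O$ be a derivation of the composition $Q\circ Q$. Let $K$ be a set of terms
as in Property~\ref{prop:terms} that contains both sides of every claim.

\paragraph{The certificate.}
Let $W$ be the disjoint union of $K$, $O$ and $\Sigma^*$. Rank $K$ by weight,
put $O$ above $K$, and put all configurations in one class at the top. The
height is less than $\omega^{d+1}$. Let $\top$ and $\bot$ be the numerals $1$
and $0$ in $K$. Let $\Pi$ consist of:
\begin{itemize}
\item the pairs required by (cover), and the links on $K$;
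\item $(\ell(o),o)$ and $(o,r(o))$ for each claim $o$;
\item $(a,\iota(a))$ and $(\iota(a),a)$ for each configuration $a$.
\end{itemize}
This relation is regular. As $(1,0)$ is not a link, (cover) holds.

\paragraph{The peaks.}
Let $(x,y,z)$ be a peak. We may assume $x\ne z$.

If $y$ is a numeral, then so are $x$ and $z$, and $x\le y\le z$. Hence $(x,z)$
is a link.

If $y$ is any other term, then $x$ and $z$ are terms of no greater weight, so
$y\red x$ and $y\red z$. Property~\ref{prop:terms} gives a bypass $x,u,z$.

If $y$ is a claim, then $x=\ell(y)$ and $z=r(y)$. Either $(x,z)$ is a link, or
$y$ splits and $x,o_1,r(o_1),o_2,z$ is a bypass.

Finally, let $y$ be a configuration. Put $\hat w=\iota(w)$ if $w$ is a
configuration, and $\hat w=w$ if $w$ is a term. By definition of $\Pi$, both
$(\hat x,\iota(y))$ and $(\iota(y),\hat z)$ are in $Q$. So some claim $o$ has
$\ell(o)=\hat x$ and $r(o)=\hat z$. Then $x,\hat x,o,\hat z,z$ is a bypass, where
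$\hat x$ is omitted if it equals $x$, and likewise for $\hat z$.\qed
\end{proof}

\section{From Certificates to Proofs}
\label{sec:sound}

\begin{theorem}[Appendix~\ref{prf:sound}]
\label{th:sound}
Let $d\ge1$. If $\rts$ has a descent certificate of dimension $d$, then $\EA_d$
proves $\Safe(\rts)$.
\end{theorem}

The proof of Property~\ref{prop:sound} minimizes over all paths, which $\EA_d$
cannot do. Instead, we lower a given path in rounds, each of which removes all
inner words of greatest rank. Regularity is used twice. First, a round increases
the number and the length of the words by at most a constant factor. Second, the
coefficients of the rank of a word are elementary functions of that word. A path
from $\top$ to $\bot$ would thus give an infinite elementary descending sequence
below some $\omega^d\cdot m$. The theory $\EA_d$ can refute this with $d-1$
nested iterations.

\section{Consequences}
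\label{sec:conseq}

Theorem~\ref{th:main} tells us exactly when learning succeeds.

\begin{corollary}
The procedure of Property~\ref{prop:learn} returns a certificate for $\rts$ if
and only if $\Safe(\rts)$ is provable in $\PRA$, or equivalently in
$\mathrm{I}\Sigma_1$ or $\mathsf{WKL}_0$.
\end{corollary}

It also compares certificates with other verification methods, whatever objects
these manipulate.

\begin{corollary}
Let $\mathrm{Check}(\pi)$ be a primitive recursive predicate such that $\PRA$
proves $\mathrm{Check}(\pi)\to\Safe(\rts)$. If $\mathrm{Check}(\pi)$ holds for
some $\pi$, then $\rts$ has a descent certificate.
\end{corollary}

\begin{proof}
$\PRA$ proves every true numerical instance of $\mathrm{Check}$.\qed
\end{proof}

\begin{example}
Encode a vector addition system as an RTS by writing the vector
$(n_1,\dots,n_k)$ as $a_1^{n_1}\cdots a_k^{n_k}$ followed by any amount of
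padding. Let $S_0$ and $S_b$ encode a source and a target vector. If the system
is safe, it has a Presburger inductive invariant~\cite{Leroux10}. As $\EA$
proves all true Presburger sentences, it proves safety by induction along runs.
So every safe system of this kind has a certificate of dimension $1$.
\end{example}

Finally, every dimension is needed, and some incompleteness remains.

\begin{corollary}
For each $d\ge0$, some RTS has a descent certificate of dimension $d+1$ and none
of dimension $d$. Some safe RTS has no descent certificate.
\end{corollary}

\begin{proof}
For $d=0$, use Examples~\ref{ex:bounce} and~\ref{ex:cert}. For $d\ge1$, take a
Turing machine that searches for a contradiction in $\EA_d$. Let $\rts$ run it
on blank tapes of every length, with the successful configurations as bad ones.
In $\EA$, the sentence $\Safe(\rts)$ is equivalent to the consistency of
$\EA_d$. It is provable in $\EA_{d+1}$ by (A4), and unprovable in $\EA_d$ by
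G\"odel's second theorem. The same construction for $\PRA$ gives the last
claim.\qed
\end{proof}

\section{Conclusion and Further Developments}

Regular sets of inductive pairs, with a regular ranking, prove the safety of
exactly those length-preserving systems whose safety $\PRA$ proves. A ranking
with one unbounded component already reaches elementary arithmetic. Much of the
incompleteness of RMC therefore comes from requiring the automaton to accept the
invariant itself.

We have not bounded the size of certificates or implemented a learner. The
certificates of Theorem~\ref{th:complete} are large, whereas
Example~\ref{ex:cert} needs three families of added pairs and no auxiliary word
other than $\top$ and $\bot$. It would be useful to know how often certificates
this small exist, and whether the incremental SAT-based algorithm
of~\cite{SPJ26} finds them once it is extended to bypass constraints.

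Tree-automatic well-orders reach every ordinal below
$\omega^{\omega^\omega}$~\cite{Delhomme04}. This suggests that certificates over
trees match $\mathrm{I}\Sigma_2$, a question that we leave open.

\appendix

\section{Certificates of Dimension Zero}
\label{prf:zero}

\begin{proof}[of Theorem~\ref{th:main}, item 1]
Let $I$ be a regular inductive invariant. Take $W=\Sigma^*\cup\{\top,\bot\}$
with a single rank, and let $J=I\cup\{\top\}$. Let $\Pi$ be the set of pairs
$(x,y)$ such that $x\in J$ implies $y\in J$. It satisfies (cover), and it
satisfies (peak) because it is transitive.

Conversely, consider a certificate of finite height $h$, and a word $w$
reachable from $\top$. For a path from $\top$ to $w$, list its numbers of inner
words of each rank, from the highest rank down. Bypassing a peak lowers this
list lexicographically. So there is a path $\top=w_0,\dots,w_n=w$ without peaks.
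If $n\ge1$, then $w_0\preceq w_1$. Moreover, $w_{i-1}\preceq w_i$ implies
$w_i\prec w_{i+1}$ for $0<i<n$. Hence $n\le h$, and the set of words reachable
from $\top$ is regular. By (cover) and Property~\ref{prop:sound}, its
intersection with $\Sigma^*$ is an inductive invariant.\qed
\end{proof}

\section{Terms, Derivations and Certified Formulas}

\subsection{Proof of Property~\ref{prop:terms}}
\label{prf:terms}

\begin{proof}
Close the set of shapes under replacing a subterm by a numeral. It stays finite,
and its terms are closed under $\red$. For a fixed shape the positions of the
redexes are fixed, so reduction and weight are regular. Weights have a bounded
first component, and their second component is a measure of bounded length. The
height is thus at most $\omega^d\cdot m$ for some $m$. Only numerals have no
function symbol. A reduction either removes a function symbol, or keeps the
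shape and lowers one summand of the second component. Finally, a redex has a
unique replacement, and distinct redexes are disjoint, so their reductions
commute.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}
\label{prf:chain}

\begin{proof}
For a union, put one derivation above the other. The ordinals below
$\omega^{d+1}$ are closed under addition.

We turn to the statement on chains. Links and identity pairs on finitely many
shapes are derivable, so we may assume that $Q$ contains those that we need. We
may then pad all chains to the same length $c$. Above a derivation of $Q$, add a
claim $(o,\bar t,i)$ for each $o\in O$, each chain $\bar t=(t_0,\dots,t_c)$ for
$o$ as in the statement, and each $0\le i\le c$. Its sides are $t_0$ and $t_i$.
These claims form a regular set, by Theorem~\ref{th:auto}. Rank them by the rank
of $o$, then by $i$. This replaces each rank of $O$ by $c+1$ consecutive ranks,
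so the total height stays below $\omega^{d+1}$.

The claim $(o,\bar t,0)$ is immediate. For $i>0$, the claim $(o,\bar t,i)$
splits into $(o,\bar t,i-1)$ and a claim with sides $t_{i-1}$ and $t_i$. The
latter lies in the derivation of $Q$, or has the form $(o',\bar t',c)$ with
$o'\prec o$. So we have a derivation, and $(o,\bar t,c)$ has sides $\ell(o)$ and
$r(o)$.

For the composition of $Q_1$ and $Q_2$, apply this to $Q=Q_1\cup Q_2$, with a
single rank and chains of length two.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ent}}
\label{prf:ent}

\begin{proof}
Transitivity follows from closure under composition.

1. Reduce $s(\bar a)$ to its value, follow a link to the value of $t(\bar a)$,
and follow the reduction of $t(\bar a)$ backwards. This chain has bounded
length.

2. Let $s(\bar x)\ent t(\bar x)$, and let $\bar k$ be a tuple of terms. Take a
set of closed terms as in Property~\ref{prop:terms} that contains all numerical
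instances of the components of $\bar k$. Let $O$ be the set of tuples
$\bar\kappa$ of such terms, ranked by the sum of their weights. Put
$\ell(\bar\kappa)=s(\bar\kappa)$ and $r(\bar\kappa)=t(\bar\kappa)$.

If $\bar\kappa$ consists of numerals, this pair is in the relation given by
$s\ent t$. Otherwise, reduce one component by one step, obtaining
$\bar\kappa'\prec\bar\kappa$. Then $s(\bar\kappa)$ reduces to $s(\bar\kappa')$,
with one step for each occurrence of the corresponding variable, and likewise
for $t$. Lemma~\ref{lem:chain} applies to the chain through $s(\bar\kappa)$,
$s(\bar\kappa')$, $t(\bar\kappa')$ and $t(\bar\kappa)$.

3. By items 1 and 2, $k\land x\ent k\land\max(x,y)$ for fresh variables $x,y$.
Hence the relation
\[
Q=\{(\kappa\land a,\ \kappa\land a')\mid
\kappa\text{ a numerical instance of }k,\ a\le a'\}
\]
is derivable. Let $O$ be a derivation for $s\ent t$. Consider the pairs
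$(\kappa,o)$, ranked by $o$ alone, with sides $\kappa\land\ell(o)$ and
$\kappa\land r(o)$. If $o$ is immediate, these sides are equal, or differ by a
reduction, or form a pair of $Q$. If $o$ splits, then so does $(\kappa,o)$.
Lemma~\ref{lem:chain} concludes.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:logic}}
\label{prf:logic}

\begin{proof}
By Lemma~\ref{lem:ent}, true open formulas without loop symbols are certified,
and certified formulas are closed under substitution. In particular, all
tautologies are certified. If $\varphi\to\psi$ is certified, then
\begin{equation}
\label{eq:ded}
\varphi\ \ent\ \varphi\land1\ \ent\ \varphi\land(\varphi\to\psi)\ \ent\ \psi .
\end{equation}
The middle step is item 3 of Lemma~\ref{lem:ent}. The outer steps are
substitution instances of valid inequalities without loop symbols. Hence
certified formulas are closed under modus ponens.

1. Consider the two equations of a loop $L$, together with the equality axiom
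$\bar x=\bar y\to L(\bar x)=L(\bar y)$. Each numerical instance of these three
formulas reduces in boundedly many steps to a term $0\to\kappa$ if its premise
is false, and to a term $1\to(\kappa=\kappa)$ if its premise is true. Here
$\kappa$ has one of finitely many shapes. We have $1\ent(0\to z)$ and
$1\ent(1\to z=z)$. By substitution and Lemma~\ref{lem:chain}, the three formulas
are certified.

2. The theory $\Cert$ is universal. By Herbrand's theorem, each of its open
theorems is a tautological consequence of finitely many substitution instances
of its axioms and of the equality axioms. We have just seen that all of these
are certified, and we conclude by modus ponens.

3. By item 2 and~\eqref{eq:ded}, we have $\halt(\bar x)\ent\varphi(\bar x)$ and
$\neg\halt(\bar x)\land\varphi(\step(\bar x))\ent\varphi(\bar x)$. Also
$\varphi\ent1\land\varphi$. Let $Q$ be the union of these three derivable
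relations. Apply Lemma~\ref{lem:chain} to the tuples $\bar a$, ranked by
$\mu(\bar a)$, with sides $1$ and $\varphi(\bar a)$.

If $\halt(\bar a)$ holds, the chain goes by backward reductions from $1$ to the
term $\halt(\bar a)$, and then to $\varphi(\bar a)$. Otherwise, let $\bar a'$ be
the tuple of numerals $\step(\bar a)$. The chain goes from $1$ to
$\varphi(\bar a')$ by a lower claim, and then to $1\land\varphi(\bar a')$. It
continues by backward reductions to
$\neg\halt(\bar a)\land\varphi(\step(\bar a))$, and ends in
$\varphi(\bar a)$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:arith}}
\label{app:arith}

We reason in $\Cert$, using Lemma~\ref{lem:logic} throughout.

\paragraph{The ring axioms.}
The axioms on $+$ and $\le$ are true open formulas, with truncated subtraction
as the witness for differences. From the two equations of
Example~\ref{ex:mult}, the induction rule gives in turn $0\cdot y=0$,
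$(x+1)\cdot y=x\cdot y+y$, commutativity, distributivity and associativity.
Monotonicity follows from distributivity. So $\Cert$ proves $\mathsf{PA}^-$.

\paragraph{Bounded formulas are open.}
Call $\theta(B,\bar x)$ \emph{flat} if it is obtained by applying negations and
quantifiers $\exists y\le B$ to a \emph{matrix}. A matrix is a Boolean
combination of regular predicates of variables and of atoms $u\cdot v=w$, where
$u,v,w$ are variables other than $B$. Over $\mathsf{PA}^-$, every bounded
formula $\varphi(\bar x)$ is equivalent to $\theta(t(\bar x),\bar x)$ for some
flat $\theta$. To see this, take a polynomial $t$ that bounds $\bar x$, all
quantified variables and all subterms. Then name the subterms by new variables,
and move the quantifiers to the front.

A \emph{$B$-loop} is a loop that never changes its first register $B$, and whose
measure has the form $(0,\dots,0,B,u_1,\dots,u_e)$, with $B$ in position $d$. We
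call the $u_i\le B$ its \emph{counters}. We show that for each flat $\theta$
there are a $B$-loop $L$ and a regular map $\init$ such that $\Cert$ proves
\begin{equation}
\label{eq:flat}
\bar x\le B\ \to\ \bigl(\theta(B,\bar x)\leftrightarrow
L(B,\init(B,\bar x))\ne0\bigr).
\end{equation}

\emph{Matrix.} Use states $(B,\bar x,c,\bar p)$, with a register $p_{ij}$ for
each pair of variables, and the counter $\min(c,B)$. The loop halts if $c=0$ or
$c>B$. A step adds $x_i$ to $p_{ij}$ whenever $c\le x_j$, and then decrements
$c$. The result is the truth value of the matrix with $p_{ij}$ in place of
$x_i\cdot x_j$. A step provably preserves each quantity
$p_{ij}+x_i\cdot\min(c,x_j)$. So descent shows that, for $c\le B$, the loop
returns the truth value of the matrix with these quantities in place of the
products. Starting from $c=B$ and $\bar p=\bar0$ gives~\eqref{eq:flat}.

\emph{Negation.} Negate the result of the loop. Descent shows that the new loop
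returns a non-zero value exactly when the old one returns $0$.

\emph{Quantifier.} Let $\theta$ be $\exists y\le B\,\theta'(B,\bar x,y)$, and
let $L'$ and $\init'$ be given for $\theta'$. The loop $L$ has states
$(B,\bar x,n,\bar s)$, where $(B,\bar s)$ is a state of $L'$. It halts with
result $0$ if $n>B$. Otherwise:
\begin{itemize}
\item if $(B,\bar s)$ is not halting, it performs one step of $L'$;
\item if $(B,\bar s)$ is halting with a non-zero result, it halts with result
$n+1$;
\item if $(B,\bar s)$ is halting with result $0$ and $n=0$, it halts with result
$0$;
\item in the remaining case, it moves to $(B,\bar x,n-1,\init'(B,\bar x,n-1))$.
\end{itemize}
Its counters are $\min(n,B)$ followed by those of $L'$. Write $w(n)$ for the
term $L(B,\bar x,n,\init'(B,\bar x,n))$, and $\lambda(n)$ for the open formula
$L'(B,\init'(B,\bar x,n))\neq0$. Descent along $L'$ proves, for $n\le B$,
\[
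L(B,\bar x,n,\bar s)=
\begin{cases}
n+1&\text{if }L'(B,\bar s)\ne0,\\
0&\text{if }L'(B,\bar s)=0\text{ and }n=0,\\
w(n-1)&\text{otherwise.}
\end{cases}
\]
The induction rule on $n$ now proves, for $n\le B$,
\[
y\le n\land\lambda(y)\to w(n)\ne0,\qquad
w(n)\ne0\to w(n)-1\le n\land\lambda(w(n)-1).
\]
For $\bar x,y\le B$, the formula $\lambda(y)$ is equivalent to $\theta'$. So
$\theta$ is equivalent to $w(B)\ne0$ when $\bar x\le B$, which
is~\eqref{eq:flat}.

\paragraph{Bounded induction.}
Let $\varphi$ be bounded, and let $\psi(x)$ be the bounded formula
\[
\varphi(0)\land\forall y<x\,(\varphi(y)\to\varphi(y+1))\ \to\ \varphi(x).
\]
Both $\psi(0)$ and $\psi(x)\to\psi(x+1)$ follow from $\mathsf{PA}^-$. Since
$\psi$ is equivalent to an open formula, the induction rule proves it. This
implies the induction axiom for $\varphi$. Hence $\Cert$ proves $\ID$.

\paragraph{Fast-growing functions.}
Let the loop $H$ have states $(\bar c,x)$ and measure $\bar c=(c_d,\dots,c_1)$.
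It halts with result $x$ when $\bar c=\bar0$. Otherwise, let $j$ be least with
$c_j>0$. The step decrements $c_j$. It then replaces $x$ by $2x+1$ if $j=1$, and
sets $c_{j-1}$ to $x+1$ if $j>1$.

Let $e_j$ be the unit vector of the register $c_j$. If $\bar c\neq\bar0$ and
$c_i=0$ for all $i>j$, then the step commutes with adding $e_j$. So descent
proves
\[
H(\bar c+e_j,x)=H(e_j,H(\bar c,x))\qquad\text{whenever $c_i=0$ for all $i>j$.}
\]
Put $G_j(i,x)=H(i\,e_j,x)$. We obtain $G_j(0,x)=x$ and, writing $y=G_j(i,x)$,
\[
G_1(i+1,x)=2y+1,\qquad G_j(i+1,x)=G_{j-1}(y+1,y)\quad(1<j\le d).
\]
The induction rule proves $\mathrm{Exp}(i,G_1(i,0)+1)$. So $\Cert$ proves $\EA$,
and exponentiation is given by a term. By (A1), every elementary formula is then
equivalent to an open one. For $j=1,\dots,d$ in turn, the induction rule on $i$
and the recursion clauses of $\Gamma_j$ prove $\Gamma_j(i,x,G_j(i,x))$. Hence
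$\Cert$ proves $\EA_d$.

\paragraph{The predicates of the system.}
Fix a DFA for $\trans$ over pairs of letters. For each state $q$, let $P_q(x,y)$
be the regular predicate ``$(x,y)$ is accepted from $q$'', and let $A_q(x,y)$ be
an open formula equivalent to its arithmetical definition. The two families
provably agree when $x$ or $y$ is empty. They also provably satisfy the same
recursion, which removes the first letters of $x$ and $y$ and changes the state.
For $P_q$ this recursion is a true open formula without loop symbols, and for
$A_q$ it is a theorem of $\EA$. Descent along the loop that removes first
letters proves $\bigwedge_q(P_q\leftrightarrow A_q)$. The sets $S_0$ and $S_b$
are treated in the same way.\qed

\section{Formalizing Soundness}

\subsection{Proof of Lemma~\ref{lem:buchi}}
\label{prf:buchi}

\begin{proof}
By induction on a formula, $\EA$ proves that it is equivalent to acceptance by
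the DFA that the usual constructions give. For products, complements and added
tracks, this is an induction on the length of the input.

For an existential quantifier, we use the subset construction. The induction
hypothesis says that the subset reached after $i$ letters consists of the states
reached for some choice of the first $i$ padded letters of the witness. This is
an elementary formula. The witness may be longer than the other arguments, so we
also need the fixed set of states from which some continuation of the witness
alone is accepted. Membership in this set is shown by an explicit word.
Non-membership follows by induction, since the other states are rejecting and
closed under such letters.

For a true sentence, we are left with a true closed computation, which $\EA$
proves.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:sound}}
\label{prf:sound}

\begin{proof}
Fix a certificate of height at most $\omega^d\cdot m$. By Lemma~\ref{lem:buchi},
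every true first-order property of its regular data is available in $\EA$.

\paragraph{Computing ranks.}
Write the rank of $w$ as $\omega^dc_d(w)+\dots+c_0(w)$. For $0\le j\le d+1$, let
$w\approx_jw'$ mean that $c_i(w)=c_i(w')$ for all $j\le i\le d$. Call the
length-lexicographically least word of an $\approx_j$-class a
\emph{$j$-representative}. The relation $\approx_0$ is regular. Moreover,
$w\approx_{j+1}w'$ holds exactly when finitely many $j$-representatives lie
between $w$ and $w'$. So all these relations are regular, by
Theorem~\ref{th:auto}.

The coefficient $c_j(w)$ is the size of the finite set
\[
D_j(w)=\{v\mid v\text{ is a $j$-representative},\ v\prec w,\
v\approx_{j+1}w,\ v\not\approx_jw\}.
\]
By Theorem~\ref{th:auto}, there is a constant $c$ such that its members have
length at most $|w|+c$. In $\EA$, we may therefore define $c_j(w)$ by bounded
counting, and this function is elementary.

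The following statements are true and first-order. The set $D_d(w)$ has fewer
than $m$ elements. If $w\prec w'$, then for some $j\le d$ we have
$D_j(w)\subsetneq D_j(w')$ and $D_i(w)=D_i(w')$ for all $i>j$. Hence $\EA$
proves that $c_d(w)<m$, and that $w\prec w'$ implies
$(c_d(w),\dots,c_0(w))\lex(c_d(w'),\dots,c_0(w'))$.

\paragraph{Lowering a path.}
Choose the least bypass of each peak. After increasing $c$, its words are at
most $c$ letters longer than the longest word of the peak, again by
Theorem~\ref{th:auto}.

We now reason in $\EA_d$, and assume that $\Safe(\rts)$ fails. By (cover), there
is a path $\pi_0$ from $\top$ to $\bot$, and every such path has an inner word.
A \emph{round} finds the greatest rank of an inner word and bypasses the inner
words of that rank, one at a time. Each of them is the middle of a peak when its
turn comes. The result is a path from $\top$ to $\bot$ whose inner words all
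have lower rank.

Suppose that a path has at most $N$ words, each of length at most $N$. After a
round it has at most $3N$ words, each of length at most $(c+1)N$. The path
$\pi_i$ obtained after $i$ rounds is thus defined by bounded recursion, and it is
an elementary function of $i$ and $\pi_0$.

Let $\gamma_j(i)$ be the coefficient $c_j$ of the first inner word of greatest
rank in $\pi_i$, and let $U_j(i)=(\gamma_d(i),\dots,\gamma_j(i))$. These
functions are elementary, and $U_0(i+1)\lex U_0(i)$ for all $i$.

\paragraph{Ending the descent.}
Define $g_0(i)=i+1$ and $g_{j+1}(i)=g_j^{(\gamma_j(i)+1)}(i)$. The function
$g_1$ is elementary, so $g_d$ needs only $d-1$ nested iterations, and (A2)
applies. We prove, for $j=0,\dots,d$ in turn, that
\begin{equation}
\label{eq:drop}
U_j(g_j(i))\lex U_j(i)\qquad\text{for all }i.
\end{equation}
This holds for $j=0$. Assume it for some $j<d$, fix $i$, and write
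$i_k=g_j^{(k)}(i)$. By induction on $k$, either
$U_{j+1}(i_k)\lex U_{j+1}(i)$, or these two vectors are equal and
$\gamma_j(i_k)+k\le\gamma_j(i)$. The second case is impossible for
$k=\gamma_j(i)+1$. This gives~\eqref{eq:drop} for $j+1$.

For $j=d$, we get $\gamma_d(g_d(i))<\gamma_d(i)$ for all $i$. Applying this $m$
times, where $m$ is a fixed number, contradicts $\gamma_d(0)<m$. Therefore
$\EA_d$ proves $\Safe(\rts)$.\qed
\end{proof}

\end{document}
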